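\documentclass{amsart}
\usepackage{amsmath,amssymb,enumerate}

\newcommand{\R}{\mathbb R}
\newcommand{\N}{\mathbb N}
\newcommand{\E}{\mathbb E}
\newcommand{\Pro}{\mathbb P}
\newcommand{\dif}{\,\mathrm{d}}

\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{proposition}[thm]{Proposition}
\theoremstyle{remark}
\newtheorem*{rmk}{Remark}
\numberwithin{equation}{section}

\begin{document}

\title[The optimal constant for generating Orlicz norms]{The optimal constant for generating $p$-concave Orlicz norms by random variables}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Let $1<p<\infty$. For every $p$-concave Orlicz function $M$ with $M'(0)=0$ we construct a random variable whose independent copies satisfy, in all dimensions,
\[
\|x\|_M\le \E\|(x_iX_i)_{i=1}^n\|_p\le D_p\|x\|_M .
\]
The constant $D_p$ is less than $2$ and is given by a variational formula involving the Poisson moments of order $1/p$. For each $p$ it is the smallest constant that works for all such $M$ and all $n$, even if arbitrary dependent random vectors are admitted. We also find the sharp constants in the estimate that associates an Orlicz norm to a given distribution. As an application, if $M$ is $2$-concave and $M'(0)=0$, then $\ell_M$ embeds into $L_1$ with distortion less than $1.89$.
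\end{abstract}

\maketitle

\section{Introduction}

Orlicz norms have been tied to independent random variables since the work of Bretagnolle and Dacunha-Castelle \cite{BDC}, who used infinitely divisible laws to embed $2$-concave Orlicz spaces into $L_1$. A combinatorial approach is due to Kwapie\'n and Sch\"utt \cite{KS,S}. Gordon, Litvak, Sch\"utt and Werner \cite{GLSW} showed that the expected Orlicz norm of $(x_iX_i)_{i=1}^n$, with $X_i$ integrable and iid, is again equivalent to an Orlicz norm of $x$; see also Montgomery-Smith \cite{MS}.

The inverse problem starts from an Orlicz function $M$ and asks for a distribution such that $\E\|(x_iX_i)_{i=1}^n\|_p$ is equivalent to $\|x\|_M$. The case $p=\infty$ was treated by Christensen, Prochno and Riemer \cite{CPR}. For $1<p<\infty$, Alonso-Guti\'errez, Christensen, Passenbrunner and Prochno \cite[Theorem 1.1]{ACPP} showed that the density
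\begin{equation}\label{eq:olddensity}
f_X(y)=\Big(1-\frac2p\Big)y^{-3}M''(1/y)-\frac1p\,y^{-4}M'''(1/y)
\end{equation}
gives
\begin{equation}\label{eq:old}
c_1(p-1)^{1/p}\|x\|_M\le\E\|(x_iX_i)_{i=1}^n\|_p\le c_2\|x\|_M .
\end{equation}
They assume that $M$ is of class $\mathcal C^3$ with $M'(0)=0$, that it satisfies a normalization and a boundary condition, and that \eqref{eq:olddensity} is non-negative. The last assumption is more restrictive than $p$-concavity. For $p=2$, Astashkin and Sukochev \cite{AS} obtained related formulas that cover other moments, and Astashkin, Sukochev and Zanin \cite{ASZ} studied the uniqueness of the distribution. A recent account of this line of research is given in \cite{A}.

All of these results hold up to unspecified constants. At that level of precision the third derivative can be avoided: for $p=2$ this is already in \cite{BDC}, and for general $p$ one can pass to an equivalent function by means of a concave majorant. Here we ask how accurately the given norm $\|\cdot\|_M$ can be generated, and we determine the worst case exactly for every $1<p<\infty$. To our knowledge this value was not known for any such $p$.

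Let $\Pi_s$ be a Poisson random variable with mean $s$, and put
\begin{equation}\label{eq:Dp}
D_p=\min_{\tau>0}\ \frac{\inf_{s>0}\,(1+\tau/s)\,(s+s^p)^{1/p}}{\inf_{s>0}\,(1+\tau/s)\,\E\big[\Pi_s^{1/p}\big]} .
\end{equation}

\begin{thm}\label{main}
Let $1<p<\infty$. Then $2^{1/p}\le D_p<2$, and the following hold.
\begin{enumerate}[(i)]
\item For every $p$-concave Orlicz function $M$ with $M'(0)=0$ there is a random variable $X\ge0$ whose independent copies satisfy, for all $n\in\N$ and $x\in\R^n$,
\[
\|x\|_M\le\E\|(x_iX_i)_{i=1}^n\|_p\le D_p\|x\|_M .
\]
\item For every $D<D_p$ there are a $p$-concave Orlicz function $M$ with $M'(0)=0$ and an $n\in\N$ such that no random vector $(X_1,\dots,X_n)$, whatever its joint distribution, satisfies
\begin{equation}\label{eq:D}
\|x\|_M\le\E\|(x_iX_i)_{i=1}^n\|_p\le D\|x\|_M\qquad\text{for all }x\in\R^n .
\end{equation}
\end{enumerate}
\end{thm}

No smoothness or normalization is assumed. The two remaining hypotheses on $M$ are necessary up to equivalence of the norms (see Section \ref{sec:given}). The law of $X$ is given by formula \eqref{eq:law}, and part (i) holds with the same constant for Musielak--Orlicz norms. Since $D_p\to2$ as $p\to1$ and as $p\to\infty$, the best constant independent of $p$ is $2$. For $p=2$ we prove $D_2\le4\sqrt2/3<1.89$. A numerical evaluation, which is not used below, gives $D_2\approx1.83$.

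In Section \ref{sec:given} we find the sharp constants for a given distribution. This sharpens \eqref{eq:old} for the density \eqref{eq:olddensity} itself. Section \ref{sec:poisson} contains inequalities for Poisson sums, which account for the denominator in \eqref{eq:Dp}. The numerator comes from an approximation lemma in Section \ref{sec:construction}, where (i) is proved. In Section \ref{sec:optimal} we prove (ii), using functions that alternate between linear and $p$-th power growth and so force both losses to occur together. Section \ref{sec:embedding} treats other moments and embeddings.

\section{Preliminaries and Notation}

Throughout, $1<p<\infty$ and $1/p+1/q=1$. An \emph{Orlicz function} is a convex function $M$ on $[0,\infty)$ that vanishes at $0$ and is positive elsewhere. For Orlicz functions $\mathbb M=(M_1,\dots,M_n)$ the \emph{Musielak--Orlicz norm} is
\[
\|x\|_{\mathbb M}=\inf\Big\{\rho>0:\sum_{i=1}^nM_i(|x_i|/\rho)\le1\Big\}.
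\]
We write $\|x\|_M$ if all $M_i$ equal $M$, and $\ell_M$ for the corresponding sequence space. We call $M$ \emph{$p$-concave} if $t\mapsto M(t^{1/p})$ is concave. Comparing one-sided derivatives shows that such an $M$ is continuously differentiable. Moreover, $M'(t)$ is non-decreasing and $M'(t)/t^{p-1}$ is non-increasing, and these two properties characterize convex $p$-concave functions. The basic example is
\begin{equation}\label{eq:H}
H(t)=\int_0^t\min(1,r^{p-1})\dif r=\frac{\min(t,1)^p}{p}+(t-1)_+ .
\end{equation}
It satisfies $H(t)\ge t-1/q$, with equality for $t\ge1$. By the inequalities of Minkowski and Young, every non-negative sequence $y$ satisfies
\begin{equation}\label{eq:split}
\|y\|_p\le\sum_i(y_i-1)_++\Big(\sum_i\min(y_i,1)^p\Big)^{1/p}\le\frac1q+\sum_iH(y_i).
\end{equation}

Let $m$ be a $\sigma$-finite measure and $0\le f\in L_1(m)$. For $s>0$ let $N_s$ be a Poisson random measure with intensity $sm$, and put
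\[
P_f(s)=\E\Big(\int f^p\dif N_s\Big)^{1/p},\qquad \Psi_f(u)=\int\big(1-e^{-uf^p}\big)\dif m .
\]
Campbell's theorem \cite{K} states that $\E\int\phi\dif N_s=s\int\phi\dif m$ for $\phi\ge0$, and that $\E\exp(-u\int f^p\dif N_s)=e^{-s\Psi_f(u)}$. The functional $f\mapsto P_f(s)$ is monotone, positively homogeneous and subadditive, and
\begin{equation}\label{eq:trivial}
P_f(s)\le\min\big(s\|f\|_1,\ s^{1/p}\|f\|_p\big).
\end{equation}
There is a constant $\kappa=\kappa(p)>0$ with $z^{1/p}=\kappa\int_0^\infty(1-e^{-uz})u^{-1-1/p}\dif u$ for all $z\ge0$. Hence
\begin{equation}\label{eq:laplace}
P_f(s)=\kappa\int_0^\infty\big(1-e^{-s\Psi_f(u)}\big)u^{-1-1/p}\dif u .
\end{equation}

Finally, we set $g(s)=\E[\Pi_s^{1/p}]$, $K=p^{1/p}q^{1/q}=q(p-1)^{1/p}\le2$, and
\[
U(\tau)=\inf_{s>0}\Big(1+\frac\tau s\Big)(s+s^p)^{1/p},\qquad V(\tau)=\inf_{s>0}\Big(1+\frac\tau s\Big)g(s),
\]
so that $D_p=\min U/V$. The following elementary facts are proved in the Appendix.

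\begin{lemma}\label{lem:constant}
\begin{enumerate}[(i)]
\item The infimum defining $U(\tau)$ is attained at the unique $\sigma>0$ with $\tau=q(\sigma^p+\sigma/p)$, and $U(\tau)=q(1+\sigma^{p-1})(\sigma+\sigma^p)^{1/p}$.
\item $\min(1,\tau)\le V(\tau)\le\min(\tau,K\tau^{1/p})$, and $V(\tau)\ge K(\tau-1)^{1/p}$ for $\tau>1$.
\item The function $U/V$ attains its minimum. If $p\ge2$, it does so at some $\tau$ for which $\sigma\ge1$.
\item $2^{1/p}\le D_p<2$. If $p\ge2$, then also $2/K\le D_p\le2^{1+1/p}p/(p+1)$.
\end{enumerate}
\end{lemma}

\section{A sharp representation result}\label{sec:given}

We begin with the direct problem. The function $M$ below is the one in \cite[Theorem 3.1]{ACPP}, where the estimate is proved with constants of the form \eqref{eq:old}. Our argument for the lower bound is an $\ell_p$-version of the threshold argument known from prophet inequalities \cite{SC}.

\begin{thm}\label{thm:given}
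Let $X_1,\dots,X_n$ be independent copies of an integrable random variable $X$ that is not almost surely zero, and let $M(t)=q\,\E H(t|X|)$. Then, for all $x\in\R^n$,
\[
\frac1q\|x\|_M\le\E\|(x_iX_i)_{i=1}^n\|_p\le C_p\|x\|_M,\qquad
C_p=\begin{cases}(p-1)^{1/p},&p\le2,\\ 2/q,&p\ge2.\end{cases}
\]
Both constants are the best ones valid for all $X$ and $n$.
\end{thm}

\begin{proof}
Let $x\ne0$ and $Y_i=|x_iX_i|$. For the upper bound assume $\|x\|_M=1$, that is, $\sum_i\E H(Y_i)=1/q$. Put $v=\frac1p\sum_i\E\min(Y_i,1)^p\in[0,1/q]$. By \eqref{eq:split} and Jensen's inequality,
\[
\E\|Y\|_p\le1/q-v+(pv)^{1/p}.
\]
The right side is largest at $v_0=\min(1/p,1/q)$, where it equals $C_p$.

For the lower bound let $S_k=\|(Y_1,\dots,Y_k)\|_p$ and $S_0=0$, and scale $x$ so that $\E S_n=1/q$. For fixed $y\ge0$ the function $z\mapsto(z^p+y^p)^{1/p}-z$ is convex and non-increasing. Independence and $\E S_{k-1}\le1/q$ therefore give
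\[
\E S_k-\E S_{k-1}\ge\E\big[(q^{-p}+Y_k^p)^{1/p}-1/q\big].
\]
We claim that $(q^{-p}+y^p)^{1/p}-1/q\ge H(y)$. This is clear for $y=0$ and for $y\ge1$. It follows for $0<y<1$, since there the left side is concave in $y^p$ and the right side is linear in $y^p$. Summing over $k$ gives $\sum_k\E H(Y_k)\le1/q$, so $\|x\|_M\le1$.

For sharpness let $\Pro(X=1)=\delta=1-\Pro(X=0)$ with $\delta$ small. If $n=1$ and $x=1$, then $\|x\|_M=q\delta/(1+\delta)$, while $\E X=\delta$. So $1/q$ is optimal. Next let $x=(y,\varepsilon,\dots,\varepsilon)\in\R^{n+1}$, where $\delta H(y)=1/q-v_0$ and $n\delta\varepsilon^p=pv_0$. Then $\|x\|_M=1$ for large $n$. By the law of large numbers and $y\ge H(y)$,
\[
\liminf_{n\to\infty}\E\|(x_iX_i)_i\|_p\ge(1-\delta)(pv_0)^{1/p}+1/q-v_0 .
\]
This tends to $C_p$ as $\delta\to0$.
\end{proof}

The function $t\mapsto q\,\E H(t|X|)$ is $p$-concave and has derivative $0$ at $0$. So every norm generated by an iid sequence is equivalent, uniformly in $n$, to one covered by Theorem \ref{main}.

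\section{The case of Poisson sums}\label{sec:poisson}

Our first lemma describes how $P_f$ depends on the intensity.

\begin{lemma}\label{lem:concave}
If $m$ is finite and $f\ge0$ is bounded, then $s^{-1/p}P_f(s)$ is a concave function of $s^{1/q}$. In particular, this holds for $s^{-1/p}g(s)$.
\end{lemma}

\begin{proof}
Assume $f\neq0$, so that $\Psi=\Psi_f$ is smooth, strictly increasing, concave and bounded. Define a non-increasing function $\omega$ by $\omega(\Psi(u))=(\Psi(u)/u)^{1/p}$, and $\omega(v)=0$ for $v\ge\sup\Psi$. Integrating by parts in \eqref{eq:laplace} and substituting $v=\Psi(u)$, we get
\[
s^{-1/p}P_f(s)=p\kappa\,s^{1/q}\int_0^\infty e^{-sv}v^{-1/p}\omega(v)\dif v .
\]
The function $\omega$ is a mixture of indicators of intervals $(0,r)$. It remains to note that
\[
s^{1/q}\int_0^re^{-sv}v^{-1/p}\dif v=q\int_0^{(rs)^{1/q}}e^{-z^q}\dif z
\]
is concave in $s^{1/q}$.
\end{proof}

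If $\Phi\ge0$ is concave on $(0,\infty)$, then $\Phi(z)$ is non-decreasing and $\Phi(z)/z$ is non-increasing. Hence, for any $P\ge0$ with the concavity property of Lemma \ref{lem:concave},
\begin{equation}\label{eq:monotone}
P(s)/s^{1/p}\ \text{is non-decreasing and}\ P(s)/s\ \text{is non-increasing}.
\end{equation}

\begin{proposition}\label{prop:modular}
Let $m$ be $\sigma$-finite, $0\le f\in L_1(m)$ and $s,r,\tau>0$.
\begin{enumerate}[(i)]
\item $P_f(s)\le r/q+rs\int H(f/r)\dif m$.
\item If $s\int H(f)\dif m\ge\tau/q$, then $P_f(s)\ge V(\tau)/q$.
\end{enumerate}
\end{proposition}

\begin{proof}
(i): Apply \eqref{eq:split} to the values of $f/r$ at the points of $N_s$ and take expectations.

(ii): Multiplying $f$ by a constant at most $1$, we may assume equality in the hypothesis. On $\{f>0\}$ define the function $\lambda=\tau/(qH(f))$ and the probability measure $\dif\pi=(s/\lambda)\dif m$. Then $s\Psi_f(u)=\int\lambda(1-e^{-uf^p})\dif\pi$. By \eqref{eq:laplace} and the concavity of $z\mapsto1-e^{-z}$,
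\[
P_f(s)\ge\int f\,g(\lambda)\dif\pi .
\]
So it suffices to show that $yg(\lambda)\ge V(\tau)/q$ for positive numbers $y,\lambda$ with $\lambda H(y)=\tau/q$. If $y\ge1$, then $y=(1+\tau/\lambda)/q$, and the definition of $V$ applies. If $y<1$, then $\lambda y^p=(p-1)\tau$, and \eqref{eq:monotone} gives $yg(\lambda)\ge g((p-1)\tau)$. This reduces the claim to the case $y=1$.
\end{proof}

The rest of this section is needed only for part (ii) of Theorem \ref{main}. Define $F$ on $(0,\infty)^2$ by
\begin{equation}\label{eq:F}
F(c\lambda,c\lambda^{1/p})=c\,g(\lambda),\qquad c,\lambda>0 .
\end{equation}
Then $F(A,B)=B\,\Phi(A/B)$, where $\Phi(\lambda^{1/q})=\lambda^{-1/p}g(\lambda)$. By Lemma \ref{lem:concave}, $\Phi$ is concave. So $F$ is concave and positively homogeneous. Being non-negative, it is also non-decreasing in each variable. By \eqref{eq:trivial} we have $F(A,B)\le\min(A,B)$, so $F$ extends continuously by $0$ to the boundary of the quadrant.

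Poisson laws are known to be extremal in many Rosenthal-type inequalities for higher moments; see \cite{P} and the references there. We need a statement of this kind for the moment of order $1/p$.

\begin{proposition}\label{prop:extremal}
If $m$ is finite and $f\ge0$ is bounded, then $P_f(1)\le F(\|f\|_1,\|f\|_p)$.
\end{proposition}

\begin{proof}
By homogeneity we may assume $\int f\dif m=\int f^p\dif m=\lambda>0$. We must show that $P_f(1)\le g(\lambda)$. Let $\Psi_0(u)=\lambda(1-e^{-u})$. Inserting
\[
1-e^{-\Psi_f}\le1-e^{-\Psi_0}+e^{-\Psi_0}(\Psi_f-\Psi_0)
\]
into \eqref{eq:laplace} gives
\[
P_f(1)\le g(\lambda)+\int\psi(f)\dif m-\lambda\psi(1),\qquad \psi(y)=\E\big[(\Pi_\lambda+y^p)^{1/p}-\Pi_\lambda^{1/p}\big].
\]
With $v=y^{p-1}$ we have $\psi'(y)=\E[v(\Pi_\lambda+v^q)^{-1/q}]$. This is concave in $v>0$, because for $j\ge0$ the derivative of $v(j+v^q)^{-1/q}$ is $j(j+v^q)^{-1-1/q}$. Hence $\psi(y)/y=\int_0^1\psi'(\theta y)\dif\theta$ is concave in $v$ as well. Its tangent at $v=1$ gives numbers $a,b$ with $a+b=\psi(1)$ and $\psi(y)\le ay+by^p$ for all $y\ge0$. Therefore $\int\psi(f)\dif m\le\lambda\psi(1)$.
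\end{proof}

The two norms of $f$ can be replaced by values of $P_f$, with an error that is uniform in $f$.

\begin{cor}\label{cor:local}
Let $m$ be finite, $f\ge0$ bounded and $P=P_f$. For $s>0$ and $L\ge1$ put $A=LP(s/L)$ and $B=L^{-1/p}P(Ls)$. Then
\begin{equation}\label{eq:local}
P(s)\le F(A,B)+3L^{-1/(2q)}(A+B).
\end{equation}
\end{cor}

\begin{proof}
Assume $f\ne0$ and, after rescaling $m$, that $s=1$. Given $t,\tau>0$, let $r=qP(t)/V(\tau)$. Then $t\int H(f/r)\dif m\le\tau/q$. Otherwise Proposition \ref{prop:modular}(ii) would apply to $f/r'$ for some $r'>r$ and give $P(t)\ge r'V(\tau)/q>P(t)$. By \eqref{eq:H}, the two parts of $f=(f-r)_++\min(f,r)$ thus satisfy
\[
\|(f-r)_+\|_1\le\frac{\tau}{V(\tau)}\,\frac{P(t)}t,\qquad
\|\min(f,r)\|_p\le\frac{K\tau^{1/p}}{V(\tau)}\,\frac{P(t)}{t^{1/p}} .
\]
Let $\eta=L^{-1/(2q)}$. We use these bounds for $(t,\tau)=(1/L,1)$ and for $(t,\tau)=(L,1+1/\eta)$. By Lemma \ref{lem:constant}(ii), we obtain decompositions $f=f_1+f_2=f_3+f_4$ into non-negative functions with
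\[
\|f_1\|_1\le A,\quad\|f_2\|_p\le2\eta A,\quad\|f_3\|_1\le2\eta B,\quad\|f_4\|_p\le(1+\eta)B .
\]
Now $f\le\min(f_1,f_4)+f_2+f_3$. Proposition \ref{prop:extremal} and \eqref{eq:trivial} give
\[
P(1)\le(1+\eta)F(A,B)+2\eta(A+B),
\]
and $F(A,B)\le A$ completes the proof.
\end{proof}

\section{The construction of the distribution}\label{sec:construction}

Let $\mathcal H$ be the class of functions $\widehat M(t)=\int_0^t\hat h(r^{p-1})\dif r$, where $\hat h$ is bounded, concave and non-decreasing on $(0,\infty)$, and $\hat h(0+)=0$. These functions are mixtures of dilates of $H$. Indeed, $\hat h(u)=\int\min(u,v)\dif\beta(v)$, where $\beta((u,\infty))$ is the right derivative $\hat h'_+(u)$. Substituting $v=y^{1-p}$ gives $\hat h(u)=\int\min(y,y^pu)\dif\mu(y)$, where the $\sigma$-finite measure $\mu$ on $(0,\infty)$ is determined by
\begin{equation}\label{eq:mu}
\int_{(0,1/t)}y^p\dif\mu(y)=\hat h'_+(t^{p-1}),\qquad t>0 .
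\end{equation}
Consequently,
\begin{equation}\label{eq:mixture}
\widehat M(t)=\int H(ty)\dif\mu(y),\qquad\int y\dif\mu(y)=\sup\hat h<\infty .
\end{equation}

Under the hypotheses of \cite[Theorem 1.1]{ACPP}, the function $M$ itself belongs to $\mathcal H$, and differentiating \eqref{eq:mu} shows that $\mu$ has density $qf_X$. So Theorem \ref{thm:given} applies to \eqref{eq:olddensity}. A general $p$-concave function must first be approximated from $\mathcal H$. The familiar factor $2$ between a quasi-concave function and its least concave majorant is too crude for our purpose, and we use the following lemma instead.

\begin{lemma}\label{lem:majorant}
Let $M$ be a $p$-concave Orlicz function with $M'(0)=0$ that is affine on some half-line $[T,\infty)$. Then there is $\widehat M\in\mathcal H$ such that, for all $t\ge0$,
\begin{equation}\label{eq:majorant}
M(t)\le\widehat M(t)\le\frac1s\,M\big((s+s^p)^{1/p}\,t\big).
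\end{equation}
This holds for all $s>0$ if $p\le2$, and for all $s\ge1$ if $p>2$.
\end{lemma}

\begin{proof}
Put $h(u)=M'(u^{1/(p-1)})$. This function is continuous, non-decreasing and eventually constant. Also $h(0)=0$, and $h(u)/u$ is non-increasing. We write $\rho=(s+s^p)^{1/p}t$ and assume $t>0$. The condition $\hat h(0+)=0$ need not be checked, since it follows from \eqref{eq:majorant} with $s=1$.

\emph{The case $p\le2$.} Let $\hat h$ be the least concave majorant of $h$. Then $\widehat M\ge M$. This construction commutes with replacing $M$ by $aM(b\,\cdot)$, so for the second inequality we may assume $\rho=1$ and $M'(1)=1$. Then $M'(r)\ge r^{p-1}$ for $r\le1$, and $M'(r)\le r^{p-1}$ for $r\ge1$. Hence
\[
W=\max_{r\ge0}\big(M'(r)-r^{p-1}\big)
\]
is attained at some $r_0\in(0,1]$, and $\hat h(u)\le W+u$. Define $r_1\in[r_0,1]$ by $r_1^{p-1}=M'(r_0)$. On the intervals $[0,r_0]$, $[r_0,r_1]$ and $[r_1,1]$, the derivative $M'(r)$ is at least $(r_1r/r_0)^{p-1}$, $r_1^{p-1}$ and $r^{p-1}$, respectively. Integrating, and writing $\theta=r_0/r_1$, we get
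\[
M(1)\ge\frac1p+\frac{r_1^p(1-\theta)}q\ge\frac1p+\frac{r_1^p(1-\theta^{p-1})^q}q=\frac1p+\frac{W^q}q .
\]
The middle step uses $p\le2$. By Young's inequality,
\[
s\widehat M(t)\le Wst+\frac{st^p}p\le\frac{W^q}q+\frac{(s^p+s)t^p}p\le M(1).
\]

\emph{The case $p>2$.} Suppose first that $h$ is piecewise affine with finitely many pieces. Call $z>0$ a node if $z^{p-1}$ is a break point of $h$. For $z,b\ge0$ and $w\ge z$ put
\[
\Delta(z,w)=\int_z^w(r^{p-1}-z^{p-1})\dif r,\qquad Q_{z,b}(w)=M(z)+M'(z)(w-z)+b\,\Delta(z,w).
\]
The least $b$ for which $Q_{z,b}\ge M$ on $[z,\infty)$ is
\[
b(z)=\sup_{w>z}\frac{M(w)-M(z)-M'(z)(w-z)}{\Delta(z,w)} .
\]
Suppose that there is a node greater than $z$, and let $z'$ be the first one. The quotient above is continuous and non-negative, is constant on $(z,z']$, and tends to $0$ at infinity. So the supremum is attained at some point $z^+\ge z'$.

Set $t_0=0$ and $t_{j+1}=t_j^+$. After finitely many steps we reach a point $t_J$ with no node to its right. Then $b(t_J)=0$, and we put $t_{J+1}=\infty$. Define $\widehat M=Q_{t_j,b(t_j)}$ on $[t_j,t_{j+1})$. Clearly $\widehat M\ge M$, with equality on $[t_J,\infty)$.

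For $j<J$, the function $Q_{t_j,b(t_j)}-M$ is non-negative on $[t_j,\infty)$ and vanishes at $t_{j+1}$, so its derivative vanishes there too. Thus $\widehat M$ is continuously differentiable and agrees with $M$ to first order at every $t_j$. Moreover, $Q_{t_{j+1},b(t_j)}=Q_{t_j,b(t_j)}\ge M$ on $[t_{j+1},\infty)$, whence $b(t_{j+1})\le b(t_j)$. These numbers are the successive slopes of $\hat h$. So $\widehat M\in\mathcal H$ and $\sup\hat h=\sup h$.

Now let $s\ge1$ and $t\in[t_j,t_{j+1})$, and note that $\rho\ge st\ge t$. If $j=J$, then $s\widehat M(t)=sM(t)\le M(\rho)$ by convexity. If $j<J$ and $\rho\ge t_{j+1}$, convexity gives
\[
\frac{M(\rho)}\rho\ge\frac{M(t_{j+1})}{t_{j+1}}=\frac{\widehat M(t_{j+1})}{t_{j+1}}\ge\frac{\widehat M(t)}t ,
\]
which again suffices. Finally, let $j<J$ and $\rho<t_{j+1}$. On $[t_j,t_{j+1}]$ write $\widehat M(w)=-c+aw+bw^p/p$. By concavity, $\hat h(u)\le a+bu$ for all $u>0$, and therefore $a\ge0$ and $c\ge0$. For $w\in(t_j,t_{j+1})$ we have
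\[
M'(w)\ge M'(t_j)\ge a,\qquad\frac{M'(w)}{w^{p-1}}\ge\frac{M'(t_{j+1})}{t_{j+1}^{p-1}}\ge b .
\]
We use the first bound on $(t_j,st)$ and the second on $(st,\rho)$. Since $M(t_j)\ge-c+at_j$, this yields
\[
M(\rho)\ge-c+ast+\frac{b(\rho^p-s^pt^p)}p=-c+s\Big(at+\frac{bt^p}p\Big)\ge s\widehat M(t).
\]

For general $h$, let $h_k$ interpolate $h$ linearly at the points $iT^{p-1}/k$, $0\le i\le k$, and be constant afterwards. Each piece has non-negative slope and intercept, so $h_k$ comes from a $p$-concave Orlicz function of the kind just treated. Also $h_k\to h$ uniformly. The functions $\hat h_k$ are concave, non-decreasing and bounded by $\sup h$. By Helly's theorem a subsequence converges pointwise, and \eqref{eq:majorant} passes to the limit by dominated convergence.
\end{proof}

We can now define the distribution. Fix $\tau$ as in Lemma \ref{lem:constant}(iii). Given $M$, replace it to the right of $T=M^{-1}(1)$ by its tangent at $T$. This changes neither the norm nor the hypotheses. Take $\widehat M$ from Lemma \ref{lem:majorant} and $\mu$ from \eqref{eq:mu}, and let
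\begin{equation}\label{eq:law}
X=\frac q{V(\tau)}\Big(\int_0^\infty y^p\dif N(y)\Big)^{1/p},
\end{equation}
where $N$ is a Poisson random measure with intensity $(\tau/q)\mu$. By \eqref{eq:mixture} and \eqref{eq:trivial}, $X$ is integrable.

\begin{proof}[Proof of Theorem \ref{main}(i)]
We prove the Musielak--Orlicz version. Let $M_1,\dots,M_n$ be $p$-concave Orlicz functions with $M_i'(0)=0$, modified as above. Let $X_1,\dots,X_n$ be independent, with $X_i$ obtained from $M_i$ by \eqref{eq:law}. Let $m$ be the measure on $\{1,\dots,n\}\times(0,\infty)$ that equals $\mu_i$ on the $i$-th copy of $(0,\infty)$. For $\|x\|_{\mathbb M}=1$ put $f(i,y)=|x_i|y$. Then
\[
\E\|(x_iX_i)_{i=1}^n\|_p=\frac q{V(\tau)}P_f(\tau/q),\qquad\int H(f/r)\dif m=\sum_{i=1}^n\widehat M_i(|x_i|/r)\quad(r>0).
\]
Since $\sum_i\widehat M_i(|x_i|)\ge\sum_iM_i(|x_i|)=1$, Proposition \ref{prop:modular}(ii) gives $P_f(\tau/q)\ge V(\tau)/q$. This is the lower estimate.

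For the upper estimate let $\sigma$ be as in Lemma \ref{lem:constant}(i), and put $r=(\sigma+\sigma^p)^{1/p}$. If $p>2$, then $\sigma\ge1$ by the choice of $\tau$. So \eqref{eq:majorant} applies with $s=\sigma$ in all cases, and $\sum_i\widehat M_i(|x_i|/r)\le1/\sigma$. By Proposition \ref{prop:modular}(i),
\[
P_f(\tau/q)\le\frac rq\Big(1+\frac\tau\sigma\Big)=\frac{U(\tau)}q .
\]
Hence $\E\|(x_iX_i)_{i=1}^n\|_p\le U(\tau)/V(\tau)=D_p$.
\end{proof}

\section{The optimality of the constant}\label{sec:optimal}

Let $\mathcal P$ be the set of all $P:(0,\infty)\to[0,\infty)$ such that $s^{-1/p}P(s)$ is concave in $s^{1/q}$ and \eqref{eq:local} holds for all $s>0$ and $L\ge1$. It contains $P_f$ whenever $m$ is finite and $f$ is bounded. Since $F$ is concave, homogeneous and continuous, $\mathcal P$ is a convex cone that is closed under pointwise limits and under finite-valued mixtures. It is also invariant under dilations of the variable. Its elements are non-decreasing by \eqref{eq:monotone}. So, by Helly's theorem, every pointwise bounded sequence in $\mathcal P$ has a subsequence converging pointwise to an element of $\mathcal P$.

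For $R>1$ define $M_R$ by $M_R(0)=0$ and
\[
M_R'(t)=\min(1,t^{p-1})\quad(1/R\le t\le R),\qquad M_R'(R^2t)=R^{p-1}M_R'(t)\quad(t>0).
\]
The derivative is continuous, and it is alternately constant and proportional to $t^{p-1}$. So $M_R$ is a $p$-concave Orlicz function with $M_R'(0)=0$. Let $\varphi_R(s)=1/M_R^{-1}(1/s)$ and $\varphi_R(0)=0$. For an integer $k$, the number $\varphi_R(k)$ is the norm of a sum of $k$ distinct unit vectors. From $M_R(R^2t)=R^{p+1}M_R(t)$ we get $\varphi_R(R^{p+1}s)=R^2\varphi_R(s)$.

\begin{lemma}\label{lem:limit}
Suppose that for $M=M_R$ and every $n$ some random vector satisfies \eqref{eq:D}. Then there is $P\in\mathcal P$ such that, for all $s>0$,
\[
\varphi_R(s)\le P(s)\le D\varphi_R(s),\qquad P(R^{p+1}s)=R^2P(s).
\]
\end{lemma}

\begin{proof}
Let $(X_1,\dots,X_n)$ satisfy \eqref{eq:D}. Let $\nu_1,\dots,\nu_n$ be iid Poisson variables with mean $s/n$, independent of this vector, and put
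\[
P^{(n)}(s)=\E\Big(\sum_{i=1}^n\nu_i|X_i|^p\Big)^{1/p},\qquad e_n(s)=\E\|(\nu_i^{1/p})_{i=1}^n\|_{M_R}.
\]
Conditioning on the $\nu_i$ shows that $e_n\le P^{(n)}\le De_n$. Conditioning on the $X_i$ shows that $P^{(n)}$ is a mixture of functions $P_f$, with $m$ the uniform probability on $\{1,\dots,n\}$.

Given $\sum_i\nu_i=k$, the norm of $(\nu_i^{1/p})_i$ is at most $k\varphi_R(1)$, and it equals $\varphi_R(k)$ with probability tending to $1$ as $n\to\infty$. Hence $P^{(n)}$ is finite, $P^{(n)}\in\mathcal P$, and $e_n(s)\to\E\varphi_R(\Pi_s)$. Since $\varphi_R(s)$ increases and $\varphi_R(s)/s$ does not increase,
\[
\E\big|\varphi_R(\Pi_s)/\varphi_R(s)-1\big|\le\E|\Pi_s/s-1|\le s^{-1/2}.
\]
So a subsequential limit $G\in\mathcal P$ of the $P^{(n)}$ satisfies
\[
(1-s^{-1/2})\varphi_R(s)\le G(s)\le D(1+s^{-1/2})\varphi_R(s).
\]
Put $G_j(s)=R^{-2j}G(R^{(p+1)j}s)$. For fixed $s$ this sequence is bounded, and its limit points lie in $[\varphi_R(s),D\varphi_R(s)]$. Also $G_j(R^{p+1}s)=R^2G_{j+1}(s)$. Any subsequential limit of the averages $\frac1J\sum_{j=1}^JG_j$ therefore has the required properties.
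\end{proof}

\begin{proof}[Proof of Theorem \ref{main}(ii)]
Suppose that $D$ satisfies the hypothesis of Lemma \ref{lem:limit} for every $R>1$, and let $P_R$ be the resulting functions. We show that $D\ge D_p$. Put
\[
A_R=R^{1/2}P_R(R^{-1/2}),\qquad B_R=R^{-1/(2p)}P_R(R^{1/2}).
\]
The inequality $M_R(t)\le tM_R'(t)$, at $t=R^{1/2}$ and at $t=R^{-1/(2p)}$, gives $\varphi_R(R^{-1/2})\le R^{-1/2}$ and $\varphi_R(R^{1/2})\le R^{1/(2p)}$. Hence $A_R,B_R\le D$. From now on $R\to\infty$ along a sequence for which $A_R\to A$ and $B_R\to B$.

\emph{Step 1: the transition from $p$-th power to linear growth.} We have $M_R(t)\ge H(t)\ge t-1/q$, so $\varphi_R(s)\ge(1/s+1/q)^{-1}$. Fix $s$ and $L$. For large $R$, \eqref{eq:monotone} gives
\[
LP_R(s/L)\le sA_R,\qquad L^{-1/p}P_R(Ls)\le s^{1/p}B_R .
\]
We insert these bounds into \eqref{eq:local}, and let first $R\to\infty$ and then $L\to\infty$. The result is
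\[
(1/s+1/q)^{-1}\le F(sA,s^{1/p}B),\qquad s>0 .
\]
In particular $A,B>0$, so we may write $A=c\lambda$ and $B=c\lambda^{1/p}$ with $c,\lambda>0$. Put $\tau=q\lambda$. By \eqref{eq:F}, the last inequality says that $c\,(1+\frac\tau{\lambda s})\,g(\lambda s)\ge q$ for all $s>0$. Thus
\begin{equation}\label{eq:step1}
c\,V(\tau)\ge q .
\end{equation}

\emph{Step 2: the transition from linear to $p$-th power growth.} Consider the function $\widetilde P_R(s)=RP_R(s/R)$, which lies in $\mathcal P$. Let $s_0=R^{1/2-p}$ and $s_1=R^{1/2}$. The scaling relation of Lemma \ref{lem:limit} and the definitions of $A_R$ and $B_R$ give
\[
s_0^{-1/p}\widetilde P_R(s_0)=B_R,\qquad s_1^{-1/p}\widetilde P_R(s_1)=A_Rs_1^{1/q}.
\]
As a function of $s^{1/q}$, the expression $s^{-1/p}\widetilde P_R(s)$ lies above its chord between these two points. Since $s_0\to0$ and $s_1\to\infty$, it follows that
\[
\liminf_{R\to\infty}\widetilde P_R(s)\ge As+Bs^{1/p},\qquad s>0 .
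\]
On the other hand, $M_R'(Rr)\le\max(1,r^{p-1})$ for all $r>0$. So $M_R(Rt)\le R(t^p/p+1/q)$ for $t\ge1$. If $1/s=t^p/p+1/q$, this means that $R\varphi_R(s/R)\le1/t$. Hence
\begin{equation}\label{eq:step2}
c\,t\big(\lambda s+(\lambda s)^{1/p}\big)\le D\qquad\text{whenever }t\ge1\text{ and }\frac1s=\frac{t^p}p+\frac1q .
\end{equation}

\emph{Step 3: conclusion.} Let $\sigma$ correspond to $\tau$ as in Lemma \ref{lem:constant}(i), so that $\lambda=\sigma^p+\sigma/p$. Choose $t=(1+\sigma^{1-p})^{1/p}$ in \eqref{eq:step2}. Then $1/s=1+\sigma^{1-p}/p$, that is, $\lambda s=\sigma^p$. Together with \eqref{eq:step1} this yields
\[
D\ge c\,t(\sigma^p+\sigma)=c(1+\sigma^{p-1})(\sigma+\sigma^p)^{1/p}=\frac{c\,U(\tau)}q\ge\frac{U(\tau)}{V(\tau)}\ge D_p .\qedhere
\]
\end{proof}

\section{Other moments and subspaces of $L_r$}\label{sec:embedding}

For $1\le r<p$ let $\mathcal M_{r,p}$ be the class of $p$-concave Orlicz functions $M$ such that $t\mapsto M(t^{1/r})$ is convex and $M(t)/t^r\to0$ as $t\to0$.

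\begin{cor}\label{cor:moments}
For every $M\in\mathcal M_{r,p}$ there is an iid sequence $(X_i)$ such that, for all $n$ and all $x\in\R^n$,
\[
\|x\|_M\le\big(\E\|(x_iX_i)_{i=1}^n\|_p^r\big)^{1/r}\le D_{p/r}^{1/r}\|x\|_M .
\]
No smaller constant works for all $M\in\mathcal M_{r,p}$ and all $n$, even for arbitrary random vectors.
\end{cor}

\begin{proof}
The formula $M_1(t)=M(t^{1/r})$ defines a bijection from $\mathcal M_{r,p}$ onto $\mathcal M_{1,p/r}$. We have $\|x\|_M^r=\|(|x_i|^r)_i\|_{M_1}$ and $\|(x_iX_i)_i\|_p^r=\|(|x_i|^r|X_i|^r)_i\|_{p/r}$. So both claims follow from Theorem \ref{main} with $p/r$ in place of $p$.
\end{proof}

For $p=2$ we obtain a quantitative form of the embedding theorem of \cite{BDC} for sequence spaces.

\begin{cor}\label{cor:embedding}
Let $1\le r<2$ and $M\in\mathcal M_{r,2}$. Then $\ell_M$ embeds linearly into $L_r[0,1]$ with distortion at most $D_{2/r}^{1/r}<2^{1/r}$. For $r=1$ the distortion is at most $D_2\le4\sqrt2/3$.
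\end{cor}

\begin{proof}
Realize on $[0,1]$ the sequence $(X_i)$ of Corollary \ref{cor:moments} together with an independent sequence $(\gamma_i)$ of iid standard Gaussian variables. For finitely supported $x$,
\[
\Big\|\sum_ix_iX_i\gamma_i\Big\|_{L_r}=\|\gamma_1\|_{L_r}\big(\E\|(x_iX_i)_i\|_2^r\big)^{1/r}.
\]
Such $x$ are dense in $\ell_M$, because $M(2t)\le4M(t)$. The numerical bounds come from Lemma \ref{lem:constant}(iv).
\end{proof}

\begin{rmk}
Theorem \ref{main}(ii) concerns norms of the form $\E\|(x_iX_i)_i\|_p$. We do not claim that the distortion in Corollary \ref{cor:embedding} is optimal among all linear embeddings.
\end{rmk}

\section{Appendix}

It remains to verify the properties of $U$, $V$ and $D_p$.

\begin{proof}[Proof of Lemma \ref{lem:constant}]
(i): The function to be minimized is $(s+\tau)(1+s^{1-p})^{1/p}$. Its logarithmic derivative is $\frac1{s+\tau}-\frac1{q(s+s^p)}$, which has the sign of $q(s^p+s/p)-\tau$. At the zero $\sigma$ we have $1+\tau/\sigma=q(1+\sigma^{p-1})$. Note that $\sigma\ge1$ if and only if $\tau\ge\tau_1:=q(1+1/p)=2q-1$, and that $U(\tau_1)=2^{1+1/p}q$.

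(ii): We use the identity
\begin{equation}\label{eq:amgm}
\min_{y>0}\big(y^{1/p}+ay^{-1/q}\big)=Ka^{1/p},\qquad a>0,
\end{equation}
where the minimum is attained at $y=(p-1)a$. The upper bounds follow from $g(s)\le\min(s,s^{1/p})$. For the lower bounds, $g(s)=s\,\E(\Pi_s+1)^{-1/q}$ and Jensen's inequality give
\begin{equation}\label{eq:jensen}
\Big(1+\frac\tau s\Big)g(s)>\frac{s+\tau}{(1+s)^{1/q}}=(1+s)^{1/p}+(\tau-1)(1+s)^{-1/q}.
\end{equation}
The middle term is at least $\min(1,\tau)$. For $\tau>1$ the last term is at least $K(\tau-1)^{1/p}$, by \eqref{eq:amgm}.

(iii): The functions $U$ and $V$ are positive and concave, hence continuous. We have $U(\tau)\ge\max(\tau,K\tau^{1/p})$, so by (ii) the quotient $U/V$ tends to infinity at $0$ and at $\infty$. Thus its minimum is attained.

Now let $p\ge2$. We claim that $V(\tau_1)=\tau_1$. For an integer $k\ge1$, H\"older's inequality and the bounds $1+1/p\le e^{1/p}$ and $e\log(k+1)\le k+1$ give
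\begin{align*}
\tau_1\big(1-(k+1)^{-1/q}\big)&=\Big(1+\frac1p\Big)\int_1^{k+1}(y^{-1})^{1/p}(y^{-2})^{1/q}\dif y\\
&\le(k+1)^{1/p}\Big(\frac k{k+1}\Big)^{1/q}\le k^{1/p}.
\end{align*}
The resulting inequality also holds for $k=0$. Therefore
\[
\Big(1+\frac{\tau_1}s\Big)g(s)=\E\big[\Pi_s^{1/p}+\tau_1(\Pi_s+1)^{-1/q}\big]\ge\tau_1,
\]
which proves the claim. Since $U(\tau)/\tau$ is non-increasing, for $\tau\le\tau_1$ we get
\[
\frac{U(\tau)}{V(\tau)}\ge\frac{U(\tau)}\tau\ge\frac{U(\tau_1)}{\tau_1}=\frac{U(\tau_1)}{V(\tau_1)} .
\]
So the minimum is attained in $[\tau_1,\infty)$.

(iv): From $(s+s^p)^{1/p}\ge2^{1/p}\min(s,s^{1/p})\ge2^{1/p}g(s)$ we get $D_p\ge2^{1/p}$. By \eqref{eq:jensen}, the continuous function $(1+\tau_1/s)g(s)$ is everywhere greater than $K(\tau_1-1)^{1/p}=2^{1/p}q$. It tends to $\tau_1>2^{1/p}q$ as $s\to0$, and to infinity as $s\to\infty$. Hence $V(\tau_1)>2^{1/p}q=U(\tau_1)/2$, and $D_p<2$.

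Let $p\ge2$. Then $D_p\le U(\tau_1)/\tau_1=2^{1+1/p}p/(p+1)$. For $\tau\ge1$ the function $(1+\tau/s)\max(s,s^{1/p})$ decreases on $(0,1]$ and increases on $[1,\infty)$. So $U(\tau)\ge1+\tau\ge2\tau^{1/p}$. By (ii) and (iii), this gives $D_p\ge2/K$.
\end{proof}

Since $K\to1$ as $p\to\infty$, part (iv) also shows that $D_p\to2$ at both ends of the range $1<p<\infty$.

\end{document}
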